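# Recovery of a Planted k-Densest Sub-Hypergraph via Exponential Moments

Claude

*Autonomous unpublished manuscript*

***Abstract*—A set of k nodes is hidden in a hypergraph with Gaussian weights by raising the mean of every hyperedge inside it. Buhmann, Corinzia, Penna and Szpankowski bounded the signal-to-noise ratio at which this set can be recovered, exactly or in part, for every hyperedge cardinality. We give a one-page proof of their main theorem. The upper bound comes from Jensen's inequality and a geometric series, and the lower bound from symmetry and Hölder's inequality. The argument needs no second moment computation, no packing of the solution space and no Gaussian tail estimate. It also yields better constants in both directions.**

## I. Introduction

Many inference problems ask for a small structure planted in a large amount of noise. Their information-theoretic limits are usually found by comparing the score of the planted solution with the best score of a competitor. Overlapping solutions have dependent scores, and controlling this dependence tends to take up most of the analysis.

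The *planted k-densest sub-hypergraph* is a typical example. Each set of $h$ nodes out of $N$ carries a Gaussian weight, and the weights inside an unknown set of $k$ nodes have a positive bias. The main theorem of Buhmann, Corinzia, Penna and Szpankowski [1] gives a *signal-to-noise ratio (SNR)* above which a prescribed number of planted nodes can be found, and another below which exact recovery fails. It covers the whole range $1\le h\le k$, from single weighted nodes to independent solutions.

We show that this theorem can be proved without estimating the dependence between competitors:

- For the upper bound, we take a fractional moment of a sum over competitors. After Jensen's inequality, only the distribution of a single competitor matters.
- For the lower bound, we first switch the bias off. By symmetry, all solutions are then equally likely to be the heaviest. Hölder's inequality limits how much this probability can grow when the bias is restored.

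Both devices are classical in channel coding, where they go back to Gallager [4] and Arimoto [5]. Our contribution is to show that they suffice for the entire theorem.

## II. Main Results

### A. Setting

Let $1\le h\le k<N$. A *hyperedge* is a set of $h$ nodes, and a *solution* is a set of $k$ nodes. (For $k=N$ there is nothing to recover.)

**Definition 1** (planted model [1], [2])**.** *A solution $K$ is drawn uniformly at random. For every hyperedge $e$ one observes*
$$E_e=\mu\,\mathbb I_{\{e\subseteq K\}}+\sigma Z_e ,$$
*where $\mu,\sigma>0$ and the $Z_e$ are standard Gaussians, independent of each other and of $K$.*

**Definition 2.** *An estimator $\hat K$, which maps the weights to a solution, achieves $r$-partial recovery if $\mathbb P(|\hat K\cap K|\ge r)\to1$ as $N\to\infty$. Exact recovery is the case $r=k$.*

Definition 2 of [1] is printed with an equality sign. The intended meaning is "at least", as in [1, Lemma 6] and [3, Definition 1].

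We divide all weights by $\sigma$, so that the noise has unit variance and the bias is $\lambda=\mu/\sigma$. The normalized SNR $\gamma>0$ of [1, eq. (1)] is then given by
$$\frac{\lambda^2}{2}\binom kh=\gamma^2\,k\log N . \tag{1}$$
The integers $k$, $h$ and $k'\in\{0,\dots,k-1\}$ may depend on $N$. We take $\gamma$ constant, and treat an SNR that varies with $N$ in Remark 9.

### B. Results

As in [1], the bounds are expressed through the limits
$$\beta_0=\lim_N\frac{\log k}{\log N},\qquad \beta_0'=\lim_N\frac{\log (k-k')}{\log N},\qquad \beta_0''=\lim_N\frac{\log k'}{\log N},$$
with $\beta_0''=0$ if $k'=0$. The theorem to be proved is the following.

**Theorem 3** (Theorem 3 of [1])**.**

**Upper bound:** *$(k'+1)$-partial recovery is possible if*
$$\gamma>\gamma_{UB}^{(k')}:=\sqrt{1+\beta_0-2\beta_0'+\beta_0''}+\sqrt{\beta_0-\beta_0'+\beta_0''},$$
*and exact recovery is possible if $\gamma>\gamma_{UB}:=\sqrt{1+2\beta_0}+\sqrt{2\beta_0}$.*

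**Lower bound:** *Let $\epsilon>0$ be constant and let $k_\star$ satisfy $\binom{k_\star}{h}/\binom kh\to0$. Exact recovery is impossible if*
$$\gamma<\gamma_{LB}:=\max\left\{\sqrt{\frac1h},\ \sqrt{\frac{1-\beta_0-\epsilon}{2}\,\frac{k_\star}{k}}\right\},$$
*where the second term is dropped if its radicand is negative.*

Our argument gives a stronger statement, in which $\beta_0''$, $\epsilon$ and $k_\star$ do not appear.

**Theorem 4** (Main Result)**.**

**Upper bound:** *The maximum likelihood estimator (MLE) achieves $(k'+1)$-partial recovery if*
$$\gamma>\sqrt{1-\beta_0'}+\sqrt{\beta_0-\beta_0'} . \tag{2}$$
*In particular, with $k'=k-1$, it achieves exact recovery if $\gamma>1+\sqrt{\beta_0}$.*

**Lower bound:** *Every estimator has $\mathbb P(\hat K=K)\to0$ if, for all large $N$,*
$$\gamma<\max\left\{\sqrt{1/h},\ \sqrt{1-\beta_0}\right\}. \tag{3}$$

*Proof of Theorem 3 from Theorem 4.* Since $\beta_0'\le\beta_0$ and $\beta_0''\ge0$, each root in (2) is at most the corresponding root in $\gamma_{UB}^{(k')}$. Likewise $1+\sqrt{\beta_0}\le\gamma_{UB}$. The condition on $k_\star$ forces $k_\star<k$ for large $N$, so $\gamma_{LB}$ is at most the right side of (3). □

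**Corollary 5** (partial recovery)**.** *If $\gamma>\sqrt{1-\beta_0}$, the MLE recovers any fixed fraction $c<1$ of the planted nodes.*

*Proof.* Apply (2) with $k'=\lfloor ck\rfloor$, for which $\beta_0'=\beta_0$. □

The concluding section of [1] asks for matching thresholds. Appendix A obtains the following answer with a few more lines. The proofs of Theorems 3 and 4 do not use it.

**Proposition 6** (matching thresholds)**.** *Suppose that $k\le N/2$ and that $h$ is constant or tends to infinity. Let*
$$\gamma_c:=\max\left\{\sqrt{1-\beta_0},\ \lim_N\frac{1+\sqrt{\beta_0}}{\sqrt h}\right\}.$$
*The optimal probability of exact recovery tends to $1$ if $\gamma>\gamma_c$, and to $0$ if $\gamma<\gamma_c$.*

### C. Comparison with prior proofs

The upper bound in [1], and in its successor [3], groups the competitors by their intersection with $K$. It then places a threshold between the planted and the competing weights, bounds the two resulting tails separately, and balances them. We keep the grouping and the counting inequality (6) from [1]. Lemma 7 replaces the threshold and both tail bounds by one expectation. This also lowers the constant for exact recovery to $1+\sqrt{\beta_0}$, which is sharp for $h=1$ by Proposition 6.

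The larger saving is in the lower bound. The second term of $\gamma_{LB}$ is obtained in [1] from the Chung–Erdős inequality, which requires counting pairs of solutions and bounding their joint tails at every overlap. In [3], for $0<\beta_0<1$, a packing of weakly overlapping solutions is used instead. With Fano's inequality, it keeps the success probability away from $1$ for $\gamma<\sqrt{(1-\beta_0)/2}$. With a theorem on maxima of dependent Gaussians, it reaches $\sqrt{1-\beta_0}$ when $h\to\infty$ and $h=o(\sqrt k)$. Here, one application of Lemma 8 gives $\sqrt{1-\beta_0}$ for every $h$.

The term $\sqrt{1/h}$ is imported in [1] from Corinzia, Penna, Mondada and Buhmann [2]. They exchange a single node to reduce the problem to a planted random energy model, which they analyze by asymptotic integration. We borrow the exchange, extend it to $k$ close to $N$, and finish with a second application of Lemma 8.

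## III. Related work

Sharp conditions for recovering one hidden community were found by Hajek, Wu and Xu [6] for graphs, and by Yuan and Shang [7] for hypergraphs of fixed order. Both works allow general weight distributions. They prove weak recovery by a two-tail argument like the one above, and reach exact recovery by a further voting stage on withheld nodes. For constant $h\ge2$, the value $\gamma_c$ in Proposition 6 is the Gaussian case of their conditions. In the closely related sparse tensor PCA model, Niles-Weed and Zadik [8] located an all-or-nothing transition at the point corresponding to $\sqrt{1-\beta_0}$, using the I-MMSE relation and a conditional second moment.

Methods from channel coding have been applied to sparse inference before. Atia and Saligrama [9] combined Gallager's bound with a union bound over the correctly identified items in group testing, and Aksoylar, Atia and Saligrama [10] extended this to support recovery. Our upper bound follows the same pattern. Lemma 8 is a Gaussian case of the Rényi change of measure behind Arimoto's converse (see Polyanskiy and Verdú [11]). Hou and Liu [12] recently used a converse of this kind, phrased through Sibson's mutual information, for hidden weighted sparse graphs.

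## IV. Recovery via exponential moments

For a set of nodes $S$, let $W(S)=\sum_{e\subseteq S}E_e$. The likelihood of a solution $S$ is proportional to $e^{\lambda W(S)}$. The MLE is therefore the heaviest solution, which is almost surely unique, and from now on $\hat K$ denotes this solution. Since the prior is uniform, no estimator recovers $K$ with probability larger than
$$P_{\mathsf{recover}}:=\mathbb P(\hat K=K).$$
By symmetry, we may regard $K$ as fixed. We write
$$d_j:=\binom kh-\binom{k-j}{h}$$
for the number of hyperedges of a solution that meet a given set of $j$ of its nodes.

### A. Probability tools

Both tools rest on the identity $\mathbb E\,e^{tX}=e^{t\,\mathbb EX+t^2\operatorname{Var}(X)/2}$ for a Gaussian $X$.

**Lemma 7.** *Let $X\sim\mathcal N(\lambda d,d)$ be independent of $(Y_1,\dots,Y_Q)$, where the $Y_i\sim\mathcal N(0,d)$ may depend on each other arbitrarily. For every $\rho\in(0,1]$,*
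$$\mathbb P(Y_i\ge X\text{ for some }i)\le Q^\rho\exp\left(-\frac{\rho}{1+\rho}\cdot\frac{\lambda^2d}{2}\right).$$

*Proof.* For $t>0$, the indicator of the event is at most $e^{-\rho tX}\big(\sum_i e^{tY_i}\big)^\rho$. By independence and Jensen's inequality, the probability is at most
$$\mathbb E\big[e^{-\rho tX}\big]\Big(\sum_i\mathbb E\,e^{tY_i}\Big)^{\rho}=Q^\rho\exp\left(-\rho t\lambda d+\frac{\rho(1+\rho)t^2d}{2}\right).$$
Take $t=\lambda/(1+\rho)$. □

**Lemma 8.** *Let $Z$ be a standard Gaussian vector and let $A$ be a set with $\mathbb P(Z\in A)=1/M$. If $\|x\|^2/2\le\theta^2\log M$ for some $\theta\in(0,1)$, then*
$$\mathbb P(x+Z\in A)\le M^{-(1-\theta)^2}.$$

*Proof.* We change measure and apply Hölder's inequality with exponents $1/(1-\theta)$ and $1/\theta$:
$$\mathbb P(x+Z\in A)=\mathbb E\Big[\mathbb I_{\{Z\in A\}}\,e^{\langle x,Z\rangle-\|x\|^2/2}\Big]\le M^{-(1-\theta)}\exp\left(\frac{1-\theta}{\theta}\cdot\frac{\|x\|^2}{2}\right). \tag{4}$$
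The last factor is at most $M^{\theta(1-\theta)}$. □

### B. Upper bound (the MLE finds more than k′ planted nodes)

*Proof of the upper bound in Theorem 4.* Fix $F\subset K$ with $|K\setminus F|=j\ge1$. At most $\binom Nj$ solutions $S$ satisfy $S\cap K=F$. For these solutions put
$$X=W(K)-W(F)\sim\mathcal N(\lambda d_j,d_j),\qquad Y_S=W(S)-W(F)\sim\mathcal N(0,d_j).$$
The variable $X$ uses only hyperedges contained in $K$, and the $Y_S$ use none of them. Hence $X$ is independent of the family $(Y_S)$. If $\hat K\cap K=F$, then $Y_S\ge X$ for some $S$. Applying Lemma 7 and summing over $F$ gives
$$\mathbb P(|K\setminus\hat K|=j)\le\binom kj\binom Nj^{\rho}\exp\left(-\frac{\rho}{1+\rho}\cdot\frac{\lambda^2d_j}{2}\right). \tag{5}$$

If a uniformly random hyperedge of $K$ is drawn node by node, its first node already lies in $K\setminus F$ with probability $j/k$. Together with (1), this shows
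$$d_j\ge\frac jk\binom kh,\qquad\text{that is,}\qquad\frac{\lambda^2d_j}{2}\ge\gamma^2j\log N. \tag{6}$$

By adding the same positive amount to both roots in (2), we can write $\gamma=a+b$ with
$$a>\sqrt{1-\beta_0'},\qquad b>\sqrt{\beta_0-\beta_0'},\qquad a\ge b.$$
Choose $\rho=b/a$, so that $\gamma^2\rho/(1+\rho)=b^2+\rho a^2$. Let $m=k-k'$. For $j\ge m$ we have $\binom nj\le(en/m)^j$, so (5) and (6) yield
$$\mathbb P(|\hat K\cap K|\le k')\le\sum_{j\ge m}q^j,\qquad q:=\frac{ek}{mN^{b^2}}\left(\frac{eN}{mN^{a^2}}\right)^{\rho}. \tag{7}$$
Since $k/m=N^{\beta_0-\beta_0'+o(1)}$ and $N/m=N^{1-\beta_0'+o(1)}$, both factors of $q$ tend to $0$. As $m\ge1$, so does the sum. □

### C. Lower bound (no estimator finds all planted nodes)

*Proof of the lower bound in Theorem 4.* We apply Lemma 8 once for each term of (3).

*Case 1: $\gamma<\sqrt{1-\beta_0}$.* Let $A$ be the set of weight vectors for which $K$ is the heaviest solution. Under pure noise all solutions are symmetric, so $A$ has probability $1/M$ with $M=\binom Nk\ge(N/k)^k$. The observed weights are the noise shifted by $x=(\lambda\mathbb I_{\{e\subseteq K\}})_e$. By (1),
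$$\frac{\|x\|^2/2}{\log M}\le\frac{\gamma^2\log N}{\log(N/k)}\to\frac{\gamma^2}{1-\beta_0}<1.$$
Lemma 8 thus applies with a constant $\theta<1$. Since $M\ge N$, we get $P_{\mathsf{recover}}\to0$.

*Case 2: $\gamma^2h<1$ for all large $N$.* Consider the solutions obtained from $K$ by exchanging a node $u\in K$ for a node $v\notin K$. Fix one of $u,v$ and let the other vary, whichever gives more choices. This produces solutions $S_1,\dots,S_n$ with $n=\max\{k,N-k\}\ge N/2$, and any two of $K,S_1,\dots,S_n$ share exactly $k-1$ nodes.

Let $d=d_1=\frac hk\binom kh$. The weights of these $n+1$ solutions have variance $\binom kh$ and pairwise covariance $\binom kh-d$. So the Gaussian differences $W(K)-W(S_i)$ have mean $\lambda d$, variance $2d$ and pairwise covariance $d$. They therefore have the same joint law as $\lambda d+\sqrt d\,(Z_0-Z_i)$, with $Z_0,\dots,Z_n$ independent standard Gaussians. Hence
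$$P_{\mathsf{recover}}\le\mathbb P\Big(\lambda\sqrt d+Z_0\ge\max_{1\le i\le n}Z_i\Big). \tag{8}$$
Without the shift $x=(\lambda\sqrt d,0,\dots,0)$, this event has probability $1/M$ with $M=n+1$. By (1),
$$\frac{\|x\|^2/2}{\log M}\le\frac{\gamma^2h\log N}{\log(N/2)}.$$
Because $h$ is an integer, $\gamma^2h$ takes only finitely many values below $1$. Lemma 8 again applies with a constant $\theta<1$, and $P_{\mathsf{recover}}\to0$. □

**Remark 9** (varying SNR)**.** If $\gamma$ depends on $N$, the same proofs work whenever $\liminf\gamma$ satisfies (2), or $\gamma$ is at most a fixed fraction $c<1$ of the right side of (3).

The lower bound of Theorem 3 holds even without such a margin. Its second term is already smaller than $\sqrt{1-\beta_0}$ by a factor of at least $\sqrt2$. For its first term, recall that independent standard Gaussians satisfy [13, Theorem 1.5.3]
$$\max_{1\le i\le n}Z_i-\sqrt{2\log n}\to0\quad\text{in probability.} \tag{9}$$
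If $\gamma^2h<1$, then $\lambda\sqrt d<\sqrt{2\log N}$. By (8) and (9), $P_{\mathsf{recover}}\le\frac12+o(1)$, which rules out exact recovery.

## V. Conclusions

The recovery bounds of [1] follow, with improved constants, from two elementary inequalities on Gaussian exponential moments. The hypergraph enters only through its symmetry and through the number $d_j$ of hyperedges lost when $j$ nodes are removed. This is why all cardinalities $h$ can be treated at once. The MLE is an exhaustive search, so the argument says nothing about the SNR required by efficient algorithms.

## Appendix A
## Proof for Section II-B

*Proof of Proposition 6.* Suppose first that $\gamma>\gamma_c$. Apply Theorem 4 with $k-k'=\lceil k/\log N\rceil$, for which $\beta_0'=\beta_0$. With probability tending to $1$, the MLE then misses fewer than $k/\log N$ planted nodes. It remains to sum (5) over $1\le j<k/\log N$.

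Choose a constant integer $g$, with $g\le h$ for all large $N$, and a constant $\tilde\gamma$ such that $1+\sqrt{\beta_0}<\tilde\gamma<\gamma\sqrt g$. Uniformly over the remaining $j$,
$$\frac{d_j}{\binom kh}\ge1-\Big(1-\frac jk\Big)^h\ge1-\Big(1-\frac jk\Big)^g=(g-o(1))\frac jk .$$
For these $j$ and large $N$, the second inequality in (6) thus holds with $\tilde\gamma$ in place of $\gamma$. The computation leading to (7), with $\tilde\gamma$ and $m=1$, shows that their total contribution tends to $0$.

Suppose now that $\gamma<\gamma_c$. If $\gamma_c=\sqrt{1-\beta_0}$, Theorem 4 applies. Otherwise $h$ is constant, $\beta_0>0$ and $\gamma\sqrt h<1+\sqrt{\beta_0}$. Following [6], we exchange the weakest planted node for the best outside node.

Let $d=d_1$. The variables $D_u=W(K)-W(K\setminus\{u\})$, for $u\in K$, have mean $\lambda d$, variance $d$ and pairwise correlation $c=(h-1)/(k-1)\to0$. They therefore have the joint law of
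$$\lambda d+\sqrt d\,\big(\sqrt c\,Z_0-\sqrt{1-c}\,Z_u\big),$$
with $Z_0$ and the $Z_u$ independent standard Gaussians. By (1) and (9),
$$\frac{\min_u D_u}{\sqrt{2d\log N}}\to\gamma\sqrt h-\sqrt{\beta_0}<1\quad\text{in probability.}$$

Let $F$ be $K$ without the minimizing node, and condition on the weights inside $K$, which determine $F$. The $N-k\ge N/2$ variables $W(F\cup\{v\})-W(F)$, for $v\notin K$, are then independent $\mathcal N(0,d)$. By (9), their maximum divided by $\sqrt{2d\log N}$ tends to $1$ in probability. With probability tending to $1$, some $F\cup\{v\}$ is therefore heavier than $K$, and $P_{\mathsf{recover}}\to0$. □
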